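# Tree-OPT: What Sublinearly Many Hard-label Queries Reveal About a Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hard-label robustness evaluation with fewer queries than the input dimension $d$. We determine which questions about a smooth decision boundary can be answered in this regime, and what each of them costs. The answer is given by *tree moments*, which are contractions of the derivatives of the attack objective along trees. Every dimension-free, rotation-invariant testing problem that tolerates small perturbations of the boundary has query complexity $\Theta(d^{1-1/k})$, where $k$ is the number of edges that trees need in order to separate the two hypotheses. If no $k$ suffices, $d^{1-o(1)}$ queries are necessary. The upper bound comes from Tree-OPT, which arranges Sign-OPT steps along a tree. The lower bound holds for all adaptive algorithms, even those receiving exact real values instead of labels. For estimating the minimum distortion over an analytic class of boundaries, convex or not, we also close the gap below $d$: at all but countably many accuracies, the complexity is one of $O(1),\Theta(d^{1/2}),\Theta(d^{2/3}),\Theta(d^{3/4}),\dots$, or it is $\Omega(d)$.

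## 1 Introduction

A deployed classifier often reveals only its decision. Its robustness is then evaluated by running a hard-label attack and reporting the distortion reached (Brendel et al., 2018). Cheng et al. (2019) formulated this attack as minimizing $g(\theta)$, the distance to the decision boundary in direction $\theta$. Sign-OPT (Cheng et al., 2020) made the minimization much cheaper by obtaining the sign of a directional derivative of $g$ from one query.

The convergence bound stated for Sign-OPT becomes informative only with more than $d^2$ queries per step. Its ImageNet experiments, however, include total budgets of 4,000 and 30,000 queries in dimension about 150,000. This raises two questions. What can be learned about a boundary from far fewer than $d$ queries? And how much is lost by seeing signs instead of values?

We answer both for smooth boundaries. Our contributions are as follows.

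- **A classification of sublinear query complexity.** The features of a boundary that are accessible with $O(d^{1-1/k})$ queries are exactly its tree moments with at most $k$ edges. This gives tight bounds for testing between two arbitrary smooth families of boundaries (Theorem 3.2).
- **Optimality of the sign oracle.** One hard-label algorithm attains all of these bounds. Exact values of $g$, or arbitrary linear measurements of it, save at most a constant factor.
- **Gaps in the cost of robustness evaluation.** For the minimum distortion over an analytic class, the only sublinear complexities are the powers $d^{1-1/k}$, apart from countably many accuracies (Theorem 3.3). Any evaluator using $o(d)$ exact values can be replaced by one using $O(d^{1-c})$ labels for some $c>0$, with arbitrarily small loss in accuracy.

## 2 Related Work

**Hard-label attack and evaluation.** Boundary attack (Brendel et al., 2018), Sign-OPT and HopSkipJumpAttack (Chen et al., 2020) evaluate robustness by constructing an adversarial example. Głuch and Urbanke (2021) prove query lower bounds for attacks. CLEVER (Weng et al., 2018) estimates robustness without an attack, but uses gradients. Recent exact-value lower bounds in zeroth-order optimization (Kerger, 2026; Wu et al., 2026) concern finding a minimizer, which costs at least a linear number of queries.

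**Sublinear estimation.** The closest work is Kong and Valiant (2018). They estimate the optimal loss of linear regression from $o(d)$ independent samples, by estimating spectral moments at rates $d^{1-1/k}$, and they prove lower bounds for that passive model. Their objective is quadratic, so their moments correspond to paths in our terminology. We treat all smooth objectives, for which branching trees are needed, and our lower bounds allow adaptive queries.

**Techniques.** The exponent $1-1/k$ also governs $k$-fold Forrelation (Aaronson and Ambainis, 2018; Bansal and Sinha, 2021; see also Sherstov et al., 2021). From Bansal and Sinha we take the strategy of combining interpolation, repeated Gaussian integration by parts and a Fourier growth bound. Lemma 2 below is the growth bound needed for adaptive linear measurements.

Hiding planted vectors in Gaussian noise is standard in query lower bounds (Simchowitz et al., 2018; Kacham and Woodruff, 2023). Our vectors $v_t$ are the elementary differentials of Butcher (1963), and trees play a similar leading role in low-degree estimation (Montanari and Wein, 2022). The mean of the sign estimator and the use of a Gaussian threshold come from one-bit compressed sensing (Plan and Vershynin, 2013; Knudson et al., 2016).

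## 3 Proposed Method

Let $x_0\in\mathbb R^{d+1}$ be an input and let $e$ be the unit direction of a known boundary point. We consider the directions $e+\theta$, where $\theta$ lies in the closed unit ball $B_d$ of $e^\perp\cong\mathbb R^d$. The label changes once along each such ray, at distance $g(\theta)$. A **hard-label query** chooses $\theta\in B_d$ and $\lambda$ and learns whether $g(\theta)\le\lambda$. For the lower bounds, the classifier can be taken to be constant outside this cone.

We write
$$g(\theta)=r_0+\tfrac{\nu}{2}|\theta|^2+f(\theta),\qquad f(0)=0,\qquad g^*(f)=\min_{\theta\in B_d}g(\theta).$$
The constants $r_0$ and $\nu\ge0$ are known, and $r_0$ is large enough that $g>0$. The unknown is $f$, and a hard-label query is a threshold query on $f$.

A **linear measurement** returns the exact value of any chosen linear functional of $f$, such as $f(\theta)$ or a directional derivative of any order. One linear measurement simulates one hard-label query.

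Algorithms may be adaptive and randomized, and must succeed with probability at least $2/3$. We count only queries. Asymptotic statements are for $d\to\infty$ with everything else fixed. The norm $\|T\|$ of a multilinear form is its supremum over unit vectors.

### 3.1 Tree moments

Let $t$ be a rooted tree with $|t|$ vertices, and let $t_1,\dots,t_j$ be the subtrees at the children of its root. Define a vector $v_t$ and, when $j\ge1$, a number $m_t$ by
$$\langle v_t,y\rangle=\nabla^{j+1}f(0)[v_{t_1},\dots,v_{t_j},y],\qquad m_t(f)=\nabla^jf(0)[v_{t_1},\dots,v_{t_j}].\tag{1}$$
We call $m_t$ a **tree moment**. Its **order** is its number of edges, $|t|-1$. The vector of all moments of order at most $k$ is denoted $m_{\le k}(f)$.

For example, put $b=\nabla f(0)$ and $A=\nabla^2f(0)$. Order one gives $|b|^2$ and order two gives $b^\top Ab$. Order three gives $b^\top A^2b$ and $\nabla^3f(0)[b,b,b]$.

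Three properties follow from (1).

- Moments are unchanged by rotation and by **padding**, that is, adding variables on which $f$ does not depend.
- The inner product $\langle v_s,v_t\rangle$ is a moment of order $|s|+|t|-1$.
- The vector $m_{\le k}$ depends only on the first $k$ derivatives at $0$. On bounded sets it is Lipschitz in them, with a constant independent of the dimension.

### 3.2 Tree-OPT

With $Q\ll d$ queries, a Sign-OPT step is mostly noise. This noise is Gaussian, so it changes the value of a smooth function by a predictable amount, up to $O(d^{-1/2})$. The signal in one step has size $a\asymp\sqrt{Q/d}$. An interaction among $k$ steps is therefore visible once $a^k\gg d^{-1/2}$, that is, once $Q\gg d^{1-1/k}$. Algorithm 1 isolates the interaction belonging to a given tree.

> **Algorithm 1: Tree-OPT**
>
> **Input:** a rooted tree $t$ with $k$ edges, and parameters $Q$ and $\sigma\in(0,1)$. Set $h=d^{-3}$ and $a=\sigma^2\sqrt{2Q/(\pi d)}$.
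>
> For each assignment $c$ of signs $\pm1$ to the non-root vertices, visit all vertices $s$, children before parents:
>
> 1. Set $\theta_s=\sum_{s'\text{ child of }s}c_{s'}\Delta_{s'}$. At a leaf this is $0$.
> 2. By binary search, find $\hat f_s$ within $h^2$ of $f(\theta_s)$.
> 3. If $s$ is the root, record $R_c=\hat f_s$.
> 4. Otherwise, for $q=1,\dots,Q$, draw $u_q\sim\mathcal N(0,I_d)$ and $\zeta_q\sim\mathcal N(0,1)$. With one query obtain $y_q=\operatorname{sign}\big(f(\theta_s+hu_q)-\hat f_s-h\zeta_q/\sigma\big)$. Set $\Delta_s=\sigma(Qd)^{-1/2}\sum_qy_qu_q$.
>
> **Return** $\hat m_t=(2a)^{-k}\sum_c\big(\prod_sc_s\big)R_c$. Abort if a query leaves $B_d$.

**Theorem 3.1.** *Fix $k\ge1$ and $M,\delta>0$. If $\|\nabla^jf\|\le M$ on $B_d$ for $1\le j\le k+2$, then $O(d^{1-1/k})$ hard-label queries suffice to estimate $m_{\le k}(f)$ within $\delta$ with probability at least $1-\delta$.*

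### 3.3 Tree moments determine the query complexity

Let $\mathcal A$ and $\mathcal B$ be nonempty sets of smooth functions vanishing at $0$. Each function is defined on some ball $B_N$, and $N$ may vary without bound.

**Assumption 1.** For every $j$, the norm $\|\nabla^jf(\theta)\|$ is bounded uniformly over $f\in\mathcal A\cup\mathcal B$ and $\theta$.

Let $\mathcal A_d(\eta)$ consist of the functions $f(U^\top\theta)+\psi(\theta)$ on $B_d$, where

- $f\in\mathcal A$ has $N\le d$ variables and $U\in\mathbb R^{d\times N}$ has orthonormal columns;
- $\psi$ is smooth, $\psi(0)=0$, and $\|\nabla^j\psi\|\le\eta$ on $B_d$ for $1\le j\le\lceil1/\eta\rceil$.

Define $\mathcal B_d(\eta)$ likewise. The testing problem is to decide which of these two sets contains the unknown function.

**Theorem 3.2.** *Under Assumption 1, let $k\ge1$ be the least integer for which the sets $m_{\le k}(\mathcal A)$ and $m_{\le k}(\mathcal B)$ are at positive distance. For every sufficiently small $\eta>0$, the testing problem has query complexity*
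$$\Theta\big(d^{1-1/k}\big),$$
*both with hard-label queries and with linear measurements. If there is no such $k$, then $\Omega(d^{1-c})$ linear measurements are necessary for all $\eta,c>0$.*

### 3.4 Estimating the minimum distortion

For the following classes no tolerance $\eta$ is needed, and the last case improves to a linear bound.

**Assumption 2.** The unknown $f$ belongs to the class $\mathcal C$ of power series, in any number of variables, that vanish at $0$ and satisfy
$$\|\nabla^jf(0)\|\le M_j\quad(j\ge1),\qquad \nabla^2g\succeq\mu I\ \text{ on the unit ball}.$$
Here $-\infty\le\mu<\nu$, and $\sum_jM_jR^j/j!<\infty$ for some $R>1$. Either all $M_j$ are positive, or they are positive exactly for $j\le D_0$, where $D_0\ge2$.

This covers polynomial and analytic objectives. The choice $\mu=-\infty$ imposes no convexity. Define
$$\varepsilon_k=\tfrac12\lim_{\delta\downarrow0}\ \sup\Big\{|g^*(f)-g^*(f')|:\ f,f'\in\mathcal C,\ |m_{\le k}(f)-m_{\le k}(f')|\le\delta\Big\}.$$
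These numbers do not depend on $d$. They are nonincreasing, and we call their limit $\varepsilon_\infty$.

**Theorem 3.3.** *Under Assumption 2, the complexity of estimating $g^*(f)$ within $\varepsilon>0$, with either hard-label queries or linear measurements, is*
$$\begin{cases}O(1)&\text{if }\varepsilon>\varepsilon_1,\\ \Theta(d^{1-1/k})&\text{if }\varepsilon_k<\varepsilon<\varepsilon_{k-1},\ k\ge2,\\ \Omega(d)&\text{if }\varepsilon<\varepsilon_\infty.\end{cases}$$
*If $\mu\ge0$, then $\varepsilon_\infty=0$.*

The three theorems are proved in Appendix A.

## 4 Consequences and Examples

### 4.1 Signs are as good as values

Suppose some algorithm estimates $g^*$ on $\mathcal C$ within $\varepsilon$ from $o(d^{1-1/(k+1)})$ linear measurements. The proof of Theorem 3.3 shows that $\varepsilon\ge\varepsilon_k$. Every accuracy $\varepsilon'>\varepsilon$ is then achievable with $O(d^{1-1/k})$ labels. For instance, $d^{0.66}$ exact values can be replaced by $O(\sqrt d)$ labels. Similarly, an algorithm using $o(d)$ measurements forces $\varepsilon\ge\varepsilon_\infty$, so $\varepsilon'>\varepsilon_k$ for some finite $k$.

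### 4.2 Every exponent occurs

For $k\ge2$, take the one-variable families $\mathcal A=\{x\}$ and $\mathcal B=\{x+x^k\}$. Their moments agree below order $k$, and the star with $k$ edges separates them. The testing complexity is therefore $\Theta(d^{1-1/k})$. For $k\ge3$ no path moment $b^\top A^jb$ separates them, so branching trees are needed.

This example also explains the tolerance in Theorem 3.2. With $\eta=0$, two exact values on a random line through the origin decide the problem.

### 4.3 Convex objectives

Let $\mu\ge0$. By Theorem 3.3, every fixed accuracy costs $O(d^{1-c})$ labels for some $c>0$.

Infinitely many exponents occur, because every $\varepsilon_k$ is positive. To see this, take $k+1$ distinct small numbers $\omega_i$. Let $\pi_i$ and $\pi_i'$ be the positive and negative parts of the coefficients of the $k$th divided difference at these points. For small $\beta>0$, put $f=\beta\sum_i\sqrt{\pi_i}\,x_i+\frac12\sum_i\omega_ix_i^2$, and define $f'$ from $\pi'$. The divided difference annihilates polynomials of degree below $k$, so $m_{\le k}(f)=m_{\le k}(f')$. It does not annihilate $1/(\nu+\omega)$, so $g^*(f)=r_0-\frac{\beta^2}{2}\sum_i\pi_i/(\nu+\omega_i)$ differs from $g^*(f')$.

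Finding the adversarial example costs more. Take $f=-\beta\langle v,\theta\rangle$ with $\beta=\min(M_1,\nu)$ and $v$ uniform on the sphere. Any $\theta$ whose value is within $\beta^2/(4\nu)$ of the minimum satisfies $\langle v,\theta\rangle\ge\beta/(4\nu)$. For fixed $\theta\in B_d$ this has probability $e^{-\Omega(d)}$. An attack using $n$ labels has at most $2^n$ outputs per random seed, so it needs $n=\Omega(d)$.

### 4.4 Nonconvex objectives

If $\mu<0$ and $M_2>\nu$, compare $f=0$ with $f=-\omega x^2/2$, where $\omega$ is slightly larger than $\nu$. All their moments vanish and their minima differ. Hence $\varepsilon_\infty>0$, and accurate evaluation needs $\Omega(d)$ queries.

The outcome of a white-box attack can still be predicted. For polynomial $f$ of bounded degree, induction shows that each iterate of fixed-step gradient descent from $0$ is a fixed linear combination of vectors $v_t$. The objective value after $T$ steps is then $r_0$ plus a fixed linear combination of moments. Theorem 3.1 estimates it from $O(d^{1-c})$ labels, where $c>0$ depends on $T$ and the degree.

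## 5 Conclusion

Tree moments determine the sublinear query complexity of smooth decision boundaries, and the single-query oracle of Sign-OPT extracts them at the optimal rate. The results assume exact labels and dimension-free derivative bounds, so they do not cover the kinks of ReLU networks. We have not optimized the constants, which may grow quickly with $k$, and we make no claim about practical performance.

## A Appendix

Constants $C$ never depend on $d$ and may change between occurrences. The **size** of a polynomial $\psi$ with $\psi(0)=0$ is $\max_j\|\nabla^j\psi(0)\|$. For degree at most $D$, the size bounds $\psi$ and all its derivatives on the unit ball, up to a factor depending only on $D$.

We use four standard facts.

- For a standard Gaussian vector $\xi$, $\operatorname{Var}H(\xi)\le\mathbb E|\nabla H(\xi)|^2$ (the Poincaré inequality).
- For the same $\xi$, $\mathbb E[\xi_iH(\xi)]=\mathbb E[\partial_iH(\xi)]$ (integration by parts).
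- A $j$-linear form on $\mathbb R^d$ with independent standard Gaussian entries has norm at most $C_j\sqrt d$ with probability $1-o(1)$.
- Polynomials are dense in $C^s(B_N)$.

### A.1 The upper bound

**Lemma 1.** *Fix $b\in\mathbb R^d$ and put $y_q=\operatorname{sign}(\sigma\langle b,u_q\rangle-\zeta_q)$. On an enlarged probability space,*
$$\frac{\sigma}{\sqrt{Qd}}\sum_{q=1}^Qy_qu_q=\frac{a\,b}{\sqrt{1+\sigma^2|b|^2}}+\frac{\sigma}{\sqrt d}(\xi+r),\qquad \xi\sim\mathcal N(0,I_d),\quad\mathbb E|r|^2\le2.$$

**Proof of Lemma 1.** Let $W_q=(u_q,\zeta_q)$ and $v=(\sigma b,-1)/\sqrt{1+\sigma^2|b|^2}$, so that $y_q=\operatorname{sign}\langle v,W_q\rangle$. The components of the $W_q$ orthogonal to $v$ are independent of the signs. Hence
$$Q^{-1/2}\sum_qy_qW_q=v\,Q^{-1/2}\sum_q|\langle v,W_q\rangle|+W^\perp,$$
where $W^\perp$ is standard Gaussian on $v^\perp$. The coefficient of $v$ has mean $\sqrt{2Q/\pi}$ and variance at most $1$. Add and subtract $\zeta'v$, with an independent $\zeta'\sim\mathcal N(0,1)$. Then $W^\perp+\zeta'v$ is standard Gaussian. Take the first $d$ coordinates and multiply by $\sigma/\sqrt d$. ∎

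**Proof of Theorem 3.1.** Consider a tree $t$ with $k$ edges, and take $Q=\lceil\Lambda d^{1-1/k}\rceil$ for a constant $\Lambda$. Then $a\to0$.

Multiply $f$ by a fixed smooth radial cutoff that equals $1$ for $|\theta|\le1/2$ and $0$ for $|\theta|\ge3/4$. The derivatives of the product up to order $k+2$ are bounded by $C$ on all of $\mathbb R^d$. We analyze the algorithm on this product, still called $f$, and check at the end that it stays where the cutoff equals $1$.

*Ideal signs.* By Taylor's theorem, $y_q$ can differ from $\operatorname{sign}(\sigma\langle\nabla f(\theta_s),u_q\rangle-\zeta_q)$ only if
$$|\sigma\langle\nabla f(\theta_s),u_q\rangle-\zeta_q|\le Ch(1+|u_q|^2).$$
Conditioning on $u_q$ shows that this has probability $O(hd)=O(d^{-2})$. There are $O(Q)$ signs in total. So with probability $1-o(1)$ the run coincides with the run that uses the ideal signs, which we now study.

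*A smooth representation.* For $x\in[-1,1]^k$, $z\in(\mathbb R^d)^k$ and $|\rho|\le1$, define recursively
$$\vartheta_s=\sum_{s'\text{ child of }s}\left(x_{s'}\frac{\nabla f(\vartheta_{s'})}{\sqrt{1+\rho^2|\nabla f(\vartheta_{s'})|^2}}+z_{s'}\right),\qquad\Phi(x,z,\rho)=f(\vartheta_{\rm root}).$$
By the chain rule, the derivatives of $\Phi$ up to order $k+1$ have norm at most $C$. Moreover,
$$\partial_{x_1}\cdots\partial_{x_k}\Phi(0,0,0)=m_t(f).\tag{2}$$
Indeed, set $z=0$ and $\rho=0$, and differentiate at zero in the variables of the root's children $s_1,\dots,s_j$. The result is $\nabla^jf(0)[\nabla f(\vartheta_{s_1}),\dots,\nabla f(\vartheta_{s_j})]$. Its arguments depend on disjoint sets of variables. Repeating the computation inside each argument gives the recursion (1).

*Fluctuation.* Apply Lemma 1 at each vertex, conditionally on the past. For the run with signs $c$, it gives
$$f(\theta_{\rm root})=\Phi\Big(ac,\ \big(\sigma c_s(\xi_s+r_s)/\sqrt d\big)_s,\ \sigma\Big),$$
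where the vectors $c_s\xi_s$ are independent standard Gaussians. Put $\bar\Phi(x)=\mathbb E\,\Phi(x,\sigma\xi/\sqrt d,\sigma)$, with $\xi$ standard Gaussian in $(\mathbb R^d)^k$. Removing the $r_s$ costs $C/\sqrt d$ in expectation, since $\Phi$ is Lipschitz. The Poincaré inequality then gives
$$\mathbb E|R_c-\bar\Phi(ac)|\le C/\sqrt d.$$

*Bias.* The quantity $(2a)^{-k}\sum_c(\prod_sc_s)\bar\Phi(ac)$ is the average of $\partial_{x_1}\cdots\partial_{x_k}\bar\Phi$ over $[-a,a]^k$. By (2) and the bound on derivatives of order $k+1$, it is within $C(a+\sigma)$ of $m_t$. Therefore
$$\mathbb E|\hat m_t-m_t|\le C\big(a+\sigma+a^{-k}d^{-1/2}\big)\le C\sigma+C\sigma^{-2k}\Lambda^{-k/2}+o(1).$$
Choose $\sigma<1/(8k)$ small, then $\Lambda$ large, and apply Markov's inequality.

With probability $1-o(1)$, every $|\Delta_s|$ is at most $3\sigma$ and every $h|u_q|$ is $o(1)$. All queries then have norm below $1/2$, as required.

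The cost is $O(d^{1-1/k}+\log d)$. For $k\ge2$, running the algorithm on each of the finitely many trees with at most $k$ edges proves the theorem.

For $k=1$ the only moment is $|b|^2$, and binary search is unnecessary because $f(0)=0$. Uniformly over $f$,
$$\Pr[f(hu)>h]=\Pr[|b|\zeta>1]+o(1).$$
The last probability is continuous and strictly increasing in $|b|\in[0,M]$. So $O(1)$ independent queries estimate $|b|^2$. ∎

### A.2 Adaptive measurements of a Gaussian vector

Let $E$ be a Euclidean space. Let $\phi(Y)$ be the acceptance probability of an algorithm making $n\le\dim E$ adaptive linear measurements of $Y\in E$. Put $F(S)=\mathbb E\,\phi(S+\tau G)$, where $G$ is standard Gaussian in $E$. Then $F$ is smooth with bounded derivatives. We write $\langle\nabla^LF,T\rangle$ for the entrywise inner product of tensors.

**Lemma 2.** *For every $S\in E$, every $1\le L\le n+1$ and every $L$-linear form $T$ on $E$,*
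$$|\langle\nabla^LF(S),T\rangle|\le\tau^{-L}L\,(12n)^{(L-1)/2}\,\|T\|.$$

**Proof of Lemma 2.** We may assume that the algorithm is deterministic and that $T$ is symmetric. Since $S$ is fixed, the algorithm is measuring $G$. By Gram–Schmidt, and by adding measurements if necessary, we may take its directions $X_1,\dots,X_n$ to be orthonormal.

Put $\gamma_i=\langle X_i,G\rangle$. Let $\mathcal F_i$ be generated by $\gamma_1,\dots,\gamma_i$, and let $\Pi_i$ project onto the span of $X_1,\dots,X_i$. Both $X_i$ and $\Pi_i$ are $\mathcal F_{i-1}$-measurable. By induction, the $\gamma_i$ are independent standard Gaussians. Also, given $\mathcal F_i$, the vector $G$ has the law of $\Pi_iG+(I-\Pi_i)G''$, where $G''$ is an independent copy of $G$.

Let $P(x)=\mathbb E\,T[(x+\mathrm iG')^{\otimes L}]$ be the Hermite polynomial of $T$, where $G'$ is another independent copy. It has mean zero. Differentiating the Gaussian density gives
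$$\langle\nabla^LF(S),T\rangle=\tau^{-L}\,\mathbb E[\phi(S+\tau G)P(G)].$$
Put $P_i=\mathbb E[P(G)\mid\mathcal F_i]$. The factor $\phi(S+\tau G)$ is $\mathcal F_n$-measurable and bounded by $1$, so it suffices to bound $\mathbb EP_n^2$.

Given $\mathcal F_{i-1}$, the variable $P_i$ is a polynomial in $\gamma_i$ with derivative $\langle X_i,\mathbb E[\nabla P\mid\mathcal F_i]\rangle$. The Poincaré, Jensen and Bessel inequalities give, in that order,
$$\mathbb EP_n^2=\sum_i\mathbb E(P_i-P_{i-1})^2\le\sum_i\mathbb E\langle X_i,\mathbb E[\nabla P\mid\mathcal F_i]\rangle^2\le\sum_i\mathbb E\langle X_i,\mathbb E[\nabla P\mid\mathcal F_n]\rangle^2\le\mathbb E\big|\mathbb E[\nabla P\mid\mathcal F_n]\big|^2.$$

The complex vector $(I-\Pi_n)(G''+\mathrm iG')$ is invariant in law under multiplication by phases. Averaging a holomorphic polynomial over it therefore sets it to zero. Hence
$$\mathbb E[\nabla P\mid\mathcal F_n]=L\,\mathbb E_{G'}T\big[(\Pi_nG+\mathrm i\Pi_nG')^{\otimes(L-1)},\,\cdot\,\big].$$
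This vector has norm at most $L\|T\|\,\mathbb E_{G'}(|\Pi_nG|+|\Pi_nG'|)^{L-1}$. Both squared lengths have the $\chi_n^2$ law, whose $(L-1)$st moment is at most $(3n)^{L-1}$. Thus $\mathbb EP_n^2\le L^2\|T\|^2(12n)^{L-1}$. ∎

### A.3 Matched pairs

Give the variables $x_i$ weights $w_i\in\{1,\dots,k\}$. The weight of a monomial is the sum of the weights of its factors, counted with multiplicity. A monomial is **admissible** if the weight of each factor is at most one plus the total weight of the other factors.

Two functions of the same variables, both vanishing at $0$, are **$k$-matched** if, for some choice of weights,

1. every monomial occurring in either Taylor series is admissible;
2. the two series agree on all monomials of weight less than $k$.

Monomials of degree at least $k$ are always admissible and have weight at least $k$. So these conditions concern only derivatives of order below $k$.

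We show that equal moments lead to matched pairs, and then that matched pairs are hard to distinguish.

**Lemma 3.** *Let $k\ge2$. Let $f_\ell,f_\ell'$ be sequences of smooth functions vanishing at $0$, in any dimensions, whose derivatives at $0$ of order below $k$ are uniformly bounded. Suppose that $m_{\le k-1}(f_\ell)-m_{\le k-1}(f_\ell')\to0$. Along a subsequence, the functions become $k$-matched after rotation, padding, and addition of polynomials of degree below $k$ and size $o(1)$. If all the functions are polynomials of degree at most $D$, so are the corrections.*

**Proof of Lemma 3.** Pass to a subsequence along which the Gram matrix of $\{v_t(f_\ell):|t|\le k-1\}$ converges. Run Gram–Schmidt on vectors having the limiting Gram matrix. Take the trees in a fixed order of nondecreasing size, and discard dependent vectors. Give each resulting basis vector the size of its tree as its weight.

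The same linear combinations of the $v_t(f_\ell)$ are asymptotically orthonormal. Change them by $o(1)$ to obtain orthonormal vectors $e_i$, and complete these to an orthonormal basis with vectors of weight $k$. Convergence of the Gram matrices gives two facts.

- (a) If $w_i<k$, then $e_i$ is within $o(1)$ of a fixed combination of the $v_t$ with $|t|\le w_i$.
- (b) If $|t|<k$, then $v_t$ is within $o(1)$ of $\operatorname{span}\{e_i:w_i\le|t|\}$.

Suppose that $w_{i_1}+\dots+w_{i_j}=w\le k-2$, allowing $j=0$. By (a), (1) and (b), the vector $\nabla^{j+1}f_\ell(0)[e_{i_1},\dots,e_{i_j},\cdot]$ is within $o(1)$ of $\operatorname{span}\{e_i:w_i\le w+1\}$.

Every inadmissible monomial has a unique expression as such a product $x_{i_1}\cdots x_{i_j}$ times a variable of weight greater than $w+1$. The inadmissible part of $f_\ell$ is therefore a sum of boundedly many monomials, each multiplied by a linear form of norm $o(1)$. Subtract it. Carry out the same construction for $f'_\ell$.

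If $|s|,|t|\le k/2$, then $\langle v_s,v_t\rangle$ is a moment of order at most $k-1$. So the two Gram–Schmidt procedures use the same coefficients up to weight $k/2$. Identify the corresponding variables of the two functions. Keep all other variables distinct, and pad each function with those of the other.

An admissible monomial of weight at most $k-1$ has only factors of weight at most $k/2$, and these variables are shared. By (a), its coefficients in the two functions are, up to $o(1)$, the same fixed combination of their moments of order at most $k-1$. These coefficients thus differ by $o(1)$. There are boundedly many such monomials, and we change their coefficients in $f_\ell'$ to those in $f_\ell$. ∎

**Lemma 4.** *Fix $\rho>0$, $D\ge2$, and polynomials $p,q$ on $\mathbb R^N$ of degree at most $D$ that vanish at $0$. There are random polynomials $f_p,f_q$ on $\mathbb R^d$, of degree at most $D$ and vanishing at $0$, and a constant $C=C(p,q,D,\rho)$, with the following properties.*

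1. *With probability $1-o(1)$, the polynomial $f_p-p(U^\top\cdot)$ has size at most $\rho$ for some $U$ with orthonormal columns. The same holds for $q$.*
2. *If $p,q$ are $k$-matched and $2\le k\le n\le d/C$, then for any algorithm making $n$ linear measurements, the acceptance probabilities on $f_p$ and $f_q$ differ by at most*
$$C\sqrt d\,(Cn/d)^{k/2}+C\sqrt{n/d}.\tag{3}$$

The constant does not depend on $k$. This is what will give the linear lower bound.

**Proof of Lemma 4.** Let $E=\bigoplus_{j=1}^D(\mathbb R^d)^{\otimes j}$, with its Euclidean norm. An element $Y$ represents the polynomial $\sum_j\langle Y_j,\theta^{\otimes j}\rangle$. Linear measurements of this polynomial are linear measurements of $Y$.

Write $p=\sum_Ip_Ix_{i_1}\cdots x_{i_j}$, where $I=(i_1,\dots,i_j)$ ranges over ordered tuples and the coefficients are symmetric. Draw independent $z_1,\dots,z_N\sim\mathcal N(0,I_d/d)$, and put $z^I=z_{i_1}\otimes\dots\otimes z_{i_j}$. Define
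$$S_p=\sum_Ip_Iz^I-\Big(\sum_ip_{(i,i)}\Big)\frac{I_d}{d}.$$
Let $f_p$ be represented by $S_p+\tau G$, where $\tau=\rho'/\sqrt d$ and $G$ is an independent standard Gaussian in $E$. Define $f_q$ likewise.

The Gram matrix of the $z_i$ tends to the identity in probability. So $(z_1,\dots,z_N)$ is within $o(1)$ of a matrix $U$ with orthonormal columns. The polynomial represented by $\tau G$ has size at most $C_D\rho'$ with probability $1-o(1)$. A small constant $\rho'$ therefore gives part 1.

*Interpolation.* Put $\alpha=n/d$, $p^u=(1-u)p+uq$ and $S=S_{p^u}$, for $u\in[0,1]$. Every monomial of $p^u$ is admissible. With $F$ as in Lemma 2, it suffices to bound, uniformly in $u$,
$$\frac{d}{du}\mathbb EF(S)=\sum_I(q_I-p_I)\,\mathbb E\langle\nabla F(S),z^I\rangle-\sum_i(q_{(i,i)}-p_{(i,i)})\,\mathbb E\langle\nabla F(S),I_d/d\rangle.\tag{4}$$
Only tuples of weight at least $k$ contribute.

Call a multilinear map $H:E^L\to(\mathbb R^d)^{\otimes j}$ *contractive* if $|H(Y^1,\dots,Y^L)|\le\prod_l|Y^l|$ in Euclidean norms. For such a map and a tuple $I$ of length $j\ge0$, define a term of *level* $L$ by
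$$J(L,H,I)=d^{-(L-1)}\,\mathbb E\langle\nabla^LF(S),T\rangle,\qquad T[Y^1,\dots,Y^L]=\langle H(Y^1,\dots,Y^L),z^I\rangle.$$
The first sum in (4) consists of terms of level $1$, in which $H$ is the projection onto one component of $E$.

We have $\|T\|\le\prod_l|z_{i_l}|$. For $j\le d$ this product has mean at most $2^j$. Applying Lemma 2 conditionally on the $z_i$ gives
$$|J(L,H,I)|\le C^L\sqrt d\ \alpha^{(L-1)/2}\qquad\text{for }L\le k+1,\ j\le DL.\tag{5}$$

*Recursion.* If $I$ is nonempty, integrate by parts in its first factor $z_{i_1}$. This produces a factor $1/d$, and the derivative falls either on $S$ or on another factor of $z^I$. Thus
$$J(L,H,I)=\sum_{I',\,l:\ i'_l=i_1}p^u_{I'}\,J(L+1,H_{I',l},I_{I',l})+d^{-1/2}\sum_{l\ge2:\ i_l=i_1}J(L,H_l,I_l).\tag{6}$$
The two kinds of terms are as follows.

- In a *growth term*, $H_{I',l}$ contracts the first index of $H(Y^1,\dots,Y^L)$ with the $l$th index of the component of $Y^{L+1}$ of degree $|I'|$. It is contractive by Cauchy–Schwarz. The tuple $I_{I',l}$ is $I$ without its first entry, followed by $I'$ without its $l$th entry.
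- In a *trace term*, $H_l$ is $d^{-1/2}$ times the trace of $H$ over its first and $l$th indices. It is also contractive by Cauchy–Schwarz. The tuple $I_l$ is $I$ without these two entries.

The absolute values of the growth coefficients sum to at most $C$. By admissibility of $I'$, a growth step lowers the weight of the tuple by at most one.

Start from the first sum in (4), and keep expanding the growth terms. At level $L\le k$, the tuple has length at most $DL$ and weight at least $k-L+1\ge1$. It is therefore nonempty, and (6) applies again. Stop at level $k+1$. By (5), the growth terms remaining there total at most $C^{k+1}\sqrt d\,\alpha^{k/2}$.

*Trace terms.* By (5), the trace terms produced at level $L$ total at most $C^L\alpha^{(L-1)/2}$. Their sum over $L\ge2$ is at most $C\sqrt\alpha$ when $\alpha$ is below a small constant.

At level $1$, a trace term with an empty tuple comes from $I=(i,i)$. It equals $\mathbb E\langle\nabla F(S),I_d/d\rangle$ and cancels against the second sum in (4). To every other trace term of level $1$, apply (6) once more and then use (5). This bounds it by
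$$d^{-1/2}\big(C\sqrt{d\alpha}+C\big)\le C\sqrt\alpha.$$
Adding these bounds and integrating over $u$ proves (3). ∎

### A.4 Proof of the classification

**Proof of Theorem 3.2.** Suppose that $k$ exists. The moment vectors of $\mathcal A_d(\eta)$ and $\mathcal B_d(\eta)$ are within $O(\eta)$ of $m_{\le k}(\mathcal A)$ and $m_{\le k}(\mathcal B)$. For small $\eta$ they remain separated, and the derivatives up to order $k+2$ are uniformly bounded. Theorem 3.1 gives the upper bound. For $k=1$ the lower bound of one query is immediate.

Now let $k\ge2$ be any integer for which $m_{\le k-1}(\mathcal A)$ and $m_{\le k-1}(\mathcal B)$ are at distance zero. Put $s=\max(k,\lceil1/\eta\rceil)$. Lemma 3 gives a $k$-matched pair on some ball $B_N$ that is within $\eta/3$, in $C^s$, of rotated and padded members of $\mathcal A$ and $\mathcal B$.

Approximate both functions by polynomials in $C^s(B_N)$, and restore their Taylor coefficients of degree below $k$. With a sufficiently close approximation, this gives $k$-matched polynomials $p,q$ at a further cost of $\eta/3$.

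Apply Lemma 4 with $\rho$ small. Then $f_p\in\mathcal A_d(\eta)$ and $f_q\in\mathcal B_d(\eta)$ with probability $1-o(1)$. A correct test must distinguish them with advantage $1/3-o(1)$. For $n=\lfloor cd^{1-1/k}\rfloor$, however, (3) is at most $C(Cc)^{k/2}+o(1)$. This is below $1/4$ for a small constant $c$, so $\Omega(d^{1-1/k})$ measurements are necessary.

If the moment sets are never separated, this argument applies to every $k$. ∎

**Proof of Theorem 3.3.** The growth condition on $M_j$ bounds each derivative on the unit ball, uniformly over $\mathcal C$. It also makes Taylor truncations converge in $C^2$, uniformly over $\mathcal C$. Rotation and padding preserve both $\mathcal C$ and $g^*$, since $\mu<\nu$ and $\nu\ge0$.

*Upper bound for $\varepsilon>\varepsilon_k$.* Choose $\delta$ so that the supremum defining $\varepsilon_k$ is less than $2\varepsilon$. Estimate $m_{\le k}(f)$ within $\delta/2$ by Theorem 3.1. Consider the members of $\mathcal C$ whose moments are within $\delta/2$ of the estimate. Their minima lie in an interval of length less than $2\varepsilon$, which contains $g^*(f)$ when the estimate is accurate. Output its midpoint.

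*Preparing the lower bounds.* Suppose that $\varepsilon<\varepsilon'<\varepsilon_{k-1}$. There are sequences $f_\ell,f'_\ell\in\mathcal C$ with $g^*(f_\ell)-g^*(f'_\ell)\ge2\varepsilon'$ whose moments of order below $k$ differ by $o(1)$. If $\varepsilon<\varepsilon'<\varepsilon_\infty$, the sequences can be chosen so that this holds for every moment.

Put $\gamma=(\varepsilon'-\varepsilon)/4$. Multiply all these functions by $1-\eta$ and truncate them at degree $D$. Choose $\eta$ small and then $D$ large, or $D=D_0$ in the polynomial case. This can be done so that

- each minimum moves by at most $\gamma$;
- the derivative bounds hold with $(1-\eta)M_j$ in place of $M_j$;
- if $\mu$ is finite, the Hessian bound holds with $\mu+\eta(\nu-\mu)/2$ in place of $\mu$.

Each $m_t$ is either multiplied by $(1-\eta)^{|t|}$ or set to zero, depending only on $t$. So the moments still agree asymptotically.

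By the last two properties, there is a $\rho>0$ with the following effect. Adding a polynomial of degree at most $D$ and size at most $2\rho$, after any rotation and padding, keeps these functions in $\mathcal C$ and moves their minima by at most $\gamma$. The minima then remain separated by $2\varepsilon'-4\gamma>2\varepsilon$.

*Lower bound for $\varepsilon<\varepsilon_{k-1}$.* Lemma 3 gives $k$-matched polynomials $p,q$, using corrections of size at most $\rho$. An estimator with accuracy $\varepsilon$ then distinguishes the random polynomials of Lemma 4 with advantage $1/3-o(1)$. As before, (3) forces $n=\Omega(d^{1-1/k})$.

*Lower bound for $\varepsilon<\varepsilon_\infty$.* We construct one pair that is $k$-matched for every $k$. Let $\theta_\ell$ be a minimizer for the prepared function $f_\ell$. Consider the countable list consisting of $\theta_\ell$ and all the $v_t(f_\ell)$. Along a diagonal subsequence, all inner products of these vectors converge, and so do all values of the forms $\nabla^jf_\ell(0)$ on them.

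The limits define a Hilbert space spanned by vectors $\bar\theta$ and $\bar v_t$, and a polynomial $\bar f$ on it. Finite combinations of these vectors are dense, and each has counterparts along the sequence. It follows that $\bar f$ satisfies the same strengthened bounds. It also follows that its minimum distortion is attained at $\bar\theta$ and equals $\lim g^*(f_\ell)$.

Let $K$ be the closed span of the $\bar v_t$ and let $V=K^\perp$, so that $\dim V\le1$. Passing to the limit in (1) gives
$$\nabla^{j+1}\bar f(0)[K,\dots,K,V]=0\qquad(j\ge0).\tag{7}$$
Construct $\bar f',\bar\theta',K',V'$ in the same way, along a further subsequence. All limiting moments agree. Hence $\bar v_t\mapsto\bar v'_t$ extends to an isometry identifying $K$ with $K'$, and $\bar f=\bar f'$ on this space.

Let $K_0$ be spanned by the projections of $\bar\theta$ and $\bar\theta'$ onto $K$. Let $p$ be the restriction of $\bar f$ to $K_0\oplus V$, and let $q$ be the restriction of $\bar f'$ to $K_0\oplus V'$. Pad both to $K_0\oplus V\oplus V'$. These finite-dimensional polynomials retain the strengthened bounds and the two minima.

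For any $k\ge2$, give weight $1$ to the variables of $K_0$ and weight $k$ to the others. By (7), no monomial has exactly one factor of weight $k$, so all monomials are admissible. Monomials of weight below $k$ involve only $K_0$, where $p=q$. Thus $p,q$ are $k$-matched for every $k$.

Apply Lemma 4 with $k=\lceil\ln d\rceil$ and $n=\lfloor cd\rfloor$. If $Cc\le e^{-2}$, then (3) is at most $Cd^{-1/2}+C\sqrt c$. This is below $1/4$ for small $c$ and large $d$. Hence $\Omega(d)$ measurements are necessary.

*The convex case.* Let $\mu\ge0$, and suppose that $\varepsilon_\infty>0$. The preceding construction gives $p,q$ with $g^*(p)\ne g^*(q)$. By (7), the gradient of either objective at a point of $K_0$ lies in $K_0$. A minimizer over the unit ball of $K_0$ therefore satisfies the first-order optimality condition on the whole unit ball. By convexity it is a global minimizer. Since $p=q$ on $K_0$, we get $g^*(p)=g^*(q)$, a contradiction. So $\varepsilon_\infty=0$. ∎
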